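# Energy defect of relaxed controls in hyperbolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When classical controls of a semilinear wave equation converge to a relaxed control, the states converge in $L^2$, but their energies need not. We ask how much energy a given relaxed control can hide. The controls are distributed, the force does not contain derivatives of the state, and the coefficients are bounded measurable in space and $C^1$ in time. In every dimension, we bound the defect above and below by a single norm, applied to two measures of the dispersion of the force. In particular, the defect vanishes if and only if the force has zero variance. For the Laplacian on an interval, or on a smooth convex domain with positive curvature, we identify this norm through an extremal length problem for billiard trajectories. For symmetric two-valued fluctuations this determines the hidden energy within the factor $2/\pi$, and for the string we find the sharp factor, $2/3$. Finally, we give linear string problems in which every energy-maximizing sequence converges to a control that leaves the string at rest.

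**Keywords:** Optimal control, hyperbolic systems, relaxed controls, energy defect, Gaussian rounding, extremal length.

## 1. Introduction

A relaxed control records the local statistics of a rapidly oscillating control and forgets the pattern of the oscillations, see Warga (1972). For semilinear hyperbolic equations, Chryssoverghi et al. (1998) proved that these statistics determine the limit of the states in $L^2$, and based on this fact a theory of existence and discretization. For one-dimensional hyperbolic systems with controls depending on time alone, rounding even gives strong convergence of the characteristic variables, see Hante (2015). A control that oscillates in space and time can, however, resonate with the equation and feed it with energy that the relaxed state does not show. For smooth coefficients, the transport of such energy by a *given* sequence of solutions is well understood, see Tartar (1990), Gérard (1991), Francfort and Murat (1992), Lebeau (1996) and, in one dimension, Joly et al. (1995). That description requires information on the sequence which the relaxed control does not contain. For costs involving derivatives of the state, with controls in the coefficients of a string, see Maestre et al. (2008).

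Here we fix the relaxed control and ask for the *largest* energy carried by a sequence converging to it. Under the assumptions of Chryssoverghi et al. (1998), which are too weak for geometric optics, we prove a two-sided estimate of this defect. We deduce that the control-to-state map is continuous in the energy norm exactly at those controls under which the force has zero variance. For the Laplacian on an interval or a smooth convex domain with positive curvature, we then express both bounds in terms of rays. For the string, we obtain the best constants for symmetric two-valued fluctuations. We also solve an energy maximization problem over a whole number of periods; when the actuator profile is strictly convex, it has no relaxed solution.

Several ideas are borrowed. Rounding by Gaussian variables, with its constant $2/\pi$, and the extraction of a weight by duality come from the little Grothendieck theorem, see Pisier (2012) and Nesterov (1998). The extremal problem of Section 3 is modelled on the modulus of a family of curves, see Fuglede (1957). Section 4 uses the bound for Gini's mean difference in Plackett (1947).

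## 2. The energy defect

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $I:=(0,T)$ and $Q:=\Omega\times I$. Points of $Q$ are written $p=(x,t)$. The state equation is

$$y_{tt}+A(t)y=f(p,y(p),w(p))\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\tag{1}$$

with $y(0)=y^0\in V:=H^1_0(\Omega)$ and $y_t(0)=y^1\in H:=L^2(\Omega)$. Here $A(t)y:=-\sum\partial_i(a_{ij}\partial_jy)$ is symmetric and uniformly elliptic, with $a_{ij}\in C^1(\bar I,L^\infty(\Omega))$. The control takes values in a compact set $U\subset\mathbb R^{d'}$. The function $f$ is measurable in $p$, continuous in $(y,u)$ and uniformly Lipschitz in $y$, and $|f(p,0,u)|\le F(p)$ with $F\in L^2(Q)$.

Let $W$ be the set of measurable maps from $Q$ to $U$, and $R\supset W$ the set of weakly measurable maps from $Q$ to the probability measures on $U$. We write $\varphi(p,r):=\int_U\varphi(p,u)\,r(p)(du)$. Convergence $r_n\to r$ means that $\int_Q\varphi(p,r_n)\to\int_Q\varphi(p,r)$ for all integrably bounded Carathéodory functions $\varphi$; it suffices to test continuous ones. The set $R$ is compact and metrizable, and $W$ is dense in it. For $r\in R$, let $y_r$ solve (1) with right-hand side $f(p,y,r)$. The map $r\mapsto y_r$ is continuous into $L^2(Q)$ (Chryssoverghi et al., 1998, Lemma 2.1).

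We give $X:=V\times H$ the norm $\|(y,y')\|^2:=\int_\Omega(|\nabla y|^2+y'^2)$ and set $Y_r:=(y_r,\partial_ty_r)$. The *energy defect* of $r$ is

$$D(r):=\sup\Big\{\limsup_n\|Y_{w_n}(T)-Y_r(T)\|\ \Big|\ w_n\in W,\ w_n\to r\Big\}.\tag{2}$$

By Lemma 2.1 below, $Y_{w_n}(T)\to Y_r(T)$ weakly. Thus, for $A=-\Delta$, the number $D(r)^2/2$ is the largest amount by which the limiting final energy can exceed that of the relaxed state.

The homogeneous equation has evolution operators $S(t,s)$ on $X$, with $\|S(t,s)\|\le c_0$ for all $s,t\in\bar I$ (Lions and Magenes, 1972, Ch. 3, Sec. 8). Define $L:L^2(Q)\to X$ by

$$Lh:=\int_0^TS(T,t)(0,h(t))\,dt .$$

For fixed $r$, the fluctuation of the force is $\tilde f(p,u):=f(p,y_r(p),u)-f(p,y_r(p),r)$. It is dominated by a function in $L^2(Q)$.

**LEMMA 2.1** *If $r_n\to r$, then $h_n:=\tilde f(\cdot,r_n)\to0$ weakly in $L^2(Q)$, and*

$$Y_{r_n}(t)-Y_r(t)-\int_0^tS(t,s)(0,h_n(s))\,ds\to0\quad\text{in }X,\text{ uniformly in }t.$$

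*Moreover, with $O$ ranging over the open neighbourhoods of $r$ in $R$,*

$$D(r)=\inf_O\ \sup_{r'\in O}\|L\tilde f(\cdot,r')\|,\tag{3}$$

*and $W$ may be replaced in (2) by any dense subset of $R$.*

**Proof.** The map $r'\mapsto\tilde f(\cdot,r')$ is weakly continuous into $L^2(Q)$ and vanishes at $r$. The difference of the right-hand sides of the two state equations is $h_n+f(\cdot,y_{r_n},r_n)-f(\cdot,y_r,r_n)$. The last two terms cancel in the limit in $L^2(Q)$, since $f$ is Lipschitz. This proves the first statement. The function $r'\mapsto\|L\tilde f(\cdot,r')\|$ is lower semicontinuous, so its supremum over $O$ equals its supremum over any dense subset of $O$. The other statements follow. ■

We use two measures of dispersion. Let $q(p,\cdot)$ be the nondecreasing quantile function of $\tilde f(p,\cdot)$ under $r(p)$, and let $\Phi$ be the standard normal distribution function. Set

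$$\sigma_r(p):=\Big(\int_0^1q(p,\theta)^2d\theta\Big)^{1/2},\qquad \kappa_r(p):=\int_0^1q(p,\theta)\Phi^{-1}(\theta)\,d\theta .$$

Thus $\sigma_r$ is the standard deviation of the force, and $0\le\kappa_r\le\sigma_r$. Since $\Phi^{-1}$ is strictly increasing with mean zero, $\kappa_r>0$ wherever $\sigma_r>0$. The ratio $\kappa_r^2/\sigma_r^2$ is $2/\pi$ for a symmetric two-point law and $3/\pi$ for a uniform law.

Let $K=\sum_jZ_j\otimes Z_j$, with $Z_j\in X$, be a nonnegative operator on $X$ with $\operatorname{tr}K\le1$. The kernel of $L^*KL$ and its diagonal are

$$C_K(p,p'):=\sum_jL^*Z_j(p)\,L^*Z_j(p'),\qquad\rho_K(p):=\sum_j(L^*Z_j(p))^2 .$$

They depend linearly on $K$. Estimating the trace and the Hilbert–Schmidt norm of $L^*KL$, we get

$$\int_Q\rho_K\le\|L\|^2,\qquad\|C_K\|_{L^2(Q\times Q)}\le\|L\|^2\|K\|^{1/2}.\tag{4}$$

We call a sequence $\{K_n\}$ of such operators *diffuse* if $\|K_n\|\to0$. For $0\le\sigma\in L^2(Q)$, set

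$$N(\sigma):=\sup\Big\{\limsup_n\int_Q\sigma\sqrt{\rho_{K_n}}\ \Big|\ \{K_n\}\text{ diffuse}\Big\}.$$

The functional $N$ is monotone and sublinear. It depends only on $\Omega$, $T$ and $A$.

**THEOREM 2.1** *For every $r\in R$,*

$$N(\kappa_r)\le D(r)\le N(\sigma_r).\tag{5}$$

**Proof.** We begin with the lower bound. Disintegrate the measure $dp\,r(p)(du)$ with respect to $(p,u)\mapsto(p,\tilde f(p,u))$, and let $\nu(p,g)$ be the conditional law of $u$ given $\tilde f(p,u)=q(p,\Phi(g))$. For a standard normal variable $g$ and a.e. $p$,

$$\mathbb E\,\nu(p,g)=r(p),\qquad\int_U\tilde f(p,u)\,\nu(p,g)(du)=q(p,\Phi(g))\ \text{ a.s.}$$

Let $\{K_n\}$ be diffuse, with $K_n\ne0$. Let $G_n$ be a centred Gaussian vector in $X$ with covariance $K_n$. The field $z_n:=L^*G_n$ has variance $\rho_n:=\rho_{K_n}$ and covariance $C_{K_n}$. Set $\eta_n:=\|K_n\|^{1/8}$, take a standard normal variable $g'$ independent of $G_n$, and define

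$$g_n(p):=\frac{z_n(p)+\eta_ng'}{(\rho_n(p)+\eta_n^2)^{1/2}},\qquad r_n(p):=\mathbb E\big[\nu(p,g_n(p))\mid G_n\big].$$

Since $g_n(p)$ is standard normal, $r_n$ is a random relaxed control with mean $r$.

Let $\varphi\in C(\bar Q\times U)$ with $|\varphi|\le1$. Use independent copies of $g'$ at $p$ and $p'$. The covariance of $\varphi(p,r_n)$ and $\varphi(p',r_n)$ is then that of two functions, bounded by one, of jointly normal variables with correlation at most $\eta_n^{-2}|C_{K_n}(p,p')|$ in modulus. Expansion in Hermite polynomials bounds this covariance by the same number. Hence, by (4),

$$\operatorname{Var}\int_Q\varphi(p,r_n)\,dp\le c\|K_n\|^{1/4}\to0 .$$

Therefore $r_n\to r$ in probability. The functions $h_n:=\tilde f(\cdot,r_n)$ are uniformly bounded in $L^2(Q)$, so (3) gives $\limsup\mathbb E\|Lh_n\|^2\le D(r)^2$.

On the other hand, $\mathbb E[z_n(p)\mid g_n(p)]=\rho_n(\rho_n+\eta_n^2)^{-1/2}g_n(p)$, so that

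$$\mathbb E[h_nz_n]=\kappa_r\,\rho_n(\rho_n+\eta_n^2)^{-1/2}\ge\kappa_r(\sqrt{\rho_n}-\eta_n).$$

As $\mathbb E\|G_n\|^2\le1$, we obtain

$$\int_Q\kappa_r(\sqrt{\rho_n}-\eta_n)\le\mathbb E\langle Lh_n,G_n\rangle\le(\mathbb E\|Lh_n\|^2)^{1/2},$$

which proves the lower bound.

For the upper bound, suppose that $D(r)>0$, and choose $r_n\to r$ such that $h_n:=\tilde f(\cdot,r_n)$ satisfies $\|Lh_n\|\to D(r)$. The unit vectors $Z_n:=Lh_n/\|Lh_n\|$ tend weakly to zero. Passing to a subsequence, we have $\sum_{m\ne n}|\langle Z_m,Z_n\rangle|\le1$ for each $n$, hence $\|\sum_nZ_n\otimes Z_n\|\le2$.

The functions $v_n:=(\tilde f^2)(\cdot,r_n)\ge h_n^2$ tend to $\sigma_r^2$ weakly in $L^1(Q)$. Given $k$, Mazur's lemma provides $k$ finite convex combinations of the $v_n$, $n\ge k$, with disjoint index sets, each within $1/k$ of $\sigma_r^2$ in $L^1(Q)$. Their average $\sum\alpha_nv_n$ is also within $1/k$ of $\sigma_r^2$, and has $\alpha_n\le1/k$. Then $K_k:=\sum\alpha_nZ_n\otimes Z_n$ has trace one and norm at most $2/k$. By the Cauchy–Schwarz inequality and (4),

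$$\sum\alpha_n\|Lh_n\|=\int_Q\sum\alpha_nh_nL^*Z_n\le\int_Q\Big(\sum\alpha_nv_n\Big)^{1/2}\sqrt{\rho_{K_k}}\le\int_Q\sigma_r\sqrt{\rho_{K_k}}+\frac{\|L\|}{\sqrt k}.$$

It remains to let $k\to\infty$. ■

No other homogeneous functional can replace $N$ in (5) for all data. Indeed, take $f=\sigma(p)u$, and let $r$ be a constant, compactly supported law of variance one. Then $\sigma_r=\sigma$, while $\kappa_r/\sigma$ is a constant that can be made arbitrarily close to one by taking this law close to the normal law.

We must still show that $N$ is nondegenerate. With measurable coefficients no rays are available, and individual waves may concentrate on small sets, where a bounded force does little work. We therefore count dimensions.

**LEMMA 2.2** *There exists $c>0$ such that $c\|\sigma\|_{L^1(Q)}\le N(\sigma)\le\|L\|\,\|\sigma\|_{L^2(Q)}$ for all $0\le\sigma\in L^2(Q)$.*

**Proof.** The upper bound follows from (4). For $Y=(y,y')$ and $Z=(z,z')$, set $[Y,Z]:=\int_\Omega(yz'-y'z)$. Since $A(t)$ is symmetric, this form is preserved by $S(t,s)$. The norm of $H\times V^*$ is $\|Y\|_-=\sup_{\|Z\|\le1}[Y,Z]$. Consequently $\|S(t,s)Y\|_-\le c_0\|Y\|_-$.

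Let $P$ be the orthogonal projection of $X$, in both components, onto the eigenfunctions of the Dirichlet Laplacian with eigenvalues at most $\Lambda^2$. Then

$$\|Y-PY\|_-\le\Lambda^{-1}\|Y\|,\qquad\operatorname{tr}P\le c_1\Lambda^d,$$

the second inequality following by comparison with a cube containing $\Omega$.

Let $B\subset\Omega$ be a cube of side $\varepsilon$. Rescaling a fixed function, we find $\phi\in C_0^\infty(B)$ with

$$\int\phi=|B|,\qquad\|\phi\|_H\le c_2|B|^{1/2},\qquad\|\nabla\phi\|_H\le c_2\varepsilon^{-1}|B|^{1/2}.$$

For $t\in I$, set $Y:=S(T,t)(0,1_B)$ and $Z:=S(T,t)(\phi,0)$. Then

$$|B|=[Z,Y]\le\|Z\|_-\|PY\|+\|Z\|\,\|Y-PY\|_-\le c_0c_2|B|^{1/2}\|PY\|+\frac{c_0^2c_2}{\varepsilon\Lambda}|B|.$$

With $\Lambda:=2c_0^2c_2/\varepsilon$, this gives $\|PY\|\ge|B|^{1/2}/(2c_0c_2)$.

Set $K_\varepsilon:=P/\operatorname{tr}P=\sum Z_j\otimes Z_j$, so that $\|K_\varepsilon\|\to0$ as $\varepsilon\to0$. For a.e. $t$ we have $\int_BL^*Z_j(x,t)\,dx=\langle Z_j,Y\rangle$, and Minkowski's inequality yields

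$$\int_B\sqrt{\rho_{K_\varepsilon}(x,t)}\,dx\ge\Big(\sum_j\langle Z_j,Y\rangle^2\Big)^{1/2}=\frac{\|PY\|}{(\operatorname{tr}P)^{1/2}}\ge c|B|,$$

with $c>0$ independent of $B$, $t$ and $\varepsilon$. Hence every weak $L^2$ limit of $\sqrt{\rho_{K_\varepsilon}}$, as $\varepsilon\to0$, is at least $c$ a.e. in $Q$. ■

**THEOREM 2.2** *For $r\in R$, the following are equivalent:*

*(i) $\sigma_r=0$ a.e. in $Q$;*

*(ii) $Y_{r_n}\to Y_r$ in $C(\bar I,X)$ whenever $r_n\to r$ in $R$;*

*(iii) $y_{w_n}\to y_r$ in $H^1(Q)$ whenever $w_n\in W$ and $w_n\to r$;*

*(iv) $D(r)=0$.*

**Proof.** Under (i), $\int_Qh_n^2\le\int_Q(\tilde f^2)(p,r_n)\to0$, and Lemma 2.1 gives (ii). Clearly (ii) implies (iii). The right-hand sides of (1) are bounded in $L^2(Q)$, so

$$\|Y_{w_n}(T)-Y_r(T)\|\le c_0\|Y_{w_n}(t)-Y_r(t)\|+c(T-t)^{1/2}.$$

Averaging over $t\in(T-\varepsilon,T)$, and letting $n\to\infty$ and then $\varepsilon\to0$, we see that (iii) implies (iv). Finally, (iv) gives $\kappa_r=0$ by Theorem 2.1 and Lemma 2.2, hence (i). ■

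## 3. The defect in terms of rays

From now on $A=-\Delta$, and $\Omega$ is either an interval or a convex $C^\infty$ domain whose boundary has positive Gauss curvature. The operators $S(t,s)$ are isometries, so $L^*Z$ is the velocity of the free wave with final state $Z$.

A *ray* is a unit speed billiard trajectory $\gamma:\bar I\to\bar\Omega$ that meets $\Omega$. A point of $\Omega$ and a direction, prescribed at any time, determine a unique ray. It has finitely many reflections, all transversal (Halpern, 1977, Gruber, 1990). The billiard flow preserves the Liouville measure, and is a local diffeomorphism between interior points. To a positive measure $\mu$ on the set of rays we associate the measure $m_\mu$ on $Q$ given by

$$\int_Q\varphi\,dm_\mu:=\frac12\int\!\!\int_0^T\varphi(\gamma(t),t)\,dt\,\mu(d\gamma).$$

We use the propagation theorem for microlocal defect measures in the following form. See Francfort and Murat (1992) for interior propagation and initial data, and Lebeau (1996), Burq and Lebeau (2001) for reflection. The factor $1/2$ expresses equipartition of energy.

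**(P1)** If $Z_n\to0$ weakly in $X$ and $\limsup\|Z_n\|\le1$, then, along a subsequence, $(L^*Z_n)^2\to m_\mu$ against functions in $C_c(Q)$, for some $\mu$ of mass at most one.

**(P2)** Let $t_0\in I$, $\xi\in\mathbb R^d\setminus\{0\}$, and $\alpha\in C_0^\infty(\Omega)$ with $\int\alpha^2=1$. Set

$$Z_{n,\xi}:=S(T,t_0)\Big(-\frac{\alpha(x)\sin(n\xi\cdot x)}{n|\xi|},\ \alpha(x)\cos(n\xi\cdot x)\Big).$$

Then $(L^*Z_{n,\xi})^2\to m_\mu$ in the same sense, where $\mu$ is the law of the ray which, at time $t_0$, has direction $\xi/|\xi|$ and a position with density $\alpha^2$.

Now let $\xi$ also be random, independent of the position, with density $\beta\in C_0^\infty(\mathbb R^d\setminus\{0\})$. We call the resulting law $\mu$ a *beam*. By invariance of the Liouville measure, $m_\mu$ has a bounded density. Let $\mathcal P$ be the convex hull of these densities.

**LEMMA 3.1** *For every $\rho\in\mathcal P$ and $0\le\sigma\in L^2(Q)$, we have $\int_Q\sigma\sqrt\rho\le N(\sigma)$.*

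**Proof.** It suffices to find a diffuse sequence with $\rho_{K_n}\to\rho$ in $L^1(Q)$. By linearity, we may suppose that $\rho$ comes from one beam. Set

$$K_n:=\int Z_{n,\xi}\otimes Z_{n,\xi}\,\beta(\xi)\,d\xi .$$

Then $\operatorname{tr}K_n\to1$. By (P2) and dominated convergence, $\rho_{K_n}\to\rho$ against $C_c(Q)$.

For $\int\psi^2\beta\le1$, set $Z_\psi:=\int\psi(\xi)Z_{n,\xi}\beta(\xi)\,d\xi$. By duality,

$$\|K_n\|=\sup_\psi\|Z_\psi\|^2,\qquad\rho_{K_n}(p)=\sup_\psi|L^*Z_\psi(p)|^2 .$$

By Plancherel's theorem, $\int\psi\beta e^{in\xi\cdot x}d\xi$ has norm at most $cn^{-d/2}$ in $L^2(\mathbb R^d)$, and each derivative costs a factor $cn$. The same holds with $\psi/|\xi|$ in place of $\psi$. Since $\alpha$ has compact support in $\Omega$ and $A$, acting on each component, commutes with $S$, we get

$$\|(1+n^{-2}A)^dS(t,T)Z_\psi\|\le cn^{-d/2},\qquad t\in\bar I.$$

The heat kernel bound $\|e^{-sA}\|_{L^2\to L^\infty}\le cs^{-d/4}$ and the formula

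$$(1+n^{-2}A)^{-d}=\frac1{(d-1)!}\int_0^\infty s^{d-1}e^{-s}e^{-sA/n^2}ds$$

give $\|v\|_\infty\le cn^{d/2}\|(1+n^{-2}A)^dv\|_H$. Therefore $\|K_n\|\le cn^{-d}$ and $\rho_{K_n}\le c$.

It follows that $\rho_{K_n}\to\rho$ weakly in $L^2(Q)$. By Mazur's lemma, convex combinations of the $K_m$, $m\ge n$, divided by their traces, form the required sequence. ■

We call a Borel function $\lambda:Q\to[0,\infty]$ *admissible* if

$$\int_0^T\lambda(\gamma(t),t)\,dt\le1\quad\text{for every ray }\gamma.$$

With the convention $0/0=0$, set

$$M(\sigma):=\inf\Big\{\int_Q\frac{\sigma^2}{\lambda}\ \Big|\ \lambda\text{ admissible}\Big\}.$$

**THEOREM 3.1** *Under the assumptions of this section, for $0\le\sigma\in L^2(Q)$,*

$$N(\sigma)=\sup_{\rho\in\mathcal P}\int_Q\sigma\sqrt\rho=\Big(\frac{M(\sigma)}2\Big)^{1/2}.\tag{6}$$

*Consequently, the energy hidden by any $r\in R$ satisfies*

$$\tfrac14M(\kappa_r)\le\tfrac12D(r)^2\le\tfrac14M(\sigma_r).$$

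**Proof.** Let $\ell$ denote the supremum in (6). By Lemma 3.1, $\ell\le N(\sigma)$.

We next prove that $N(\sigma)^2\le M(\sigma)/2$. Let $\{K_n\}$ be diffuse. After extraction, $\int\sigma\sqrt{\rho_{K_n}}$ tends to its upper limit and $\sqrt{\rho_{K_n}}\to g$ weakly in $L^2(Q)$. Let $G_n$ be centred Gaussian with covariance $K_n$. For $Z\in X$ and any bounded symmetric operator $B$,

$$\mathbb E\langle G_n,Z\rangle^2\le\|K_n\|\,\|Z\|^2,\qquad\operatorname{Var}\langle BG_n,G_n\rangle\le2\|B\|^2\|K_n\|.$$

Apply this to the identity, to $B=L\varphi L^*$ for a countable dense family of $\varphi\in C_c(Q)$, and to a countable dense family of $Z$. Along a subsequence, almost surely, $G_n\to0$ weakly, $\limsup\|G_n\|\le1$, and $(L^*G_n)^2-\rho_{K_n}\to0$ against $C_c(Q)$.

By (P1), a further subsequence satisfies $\rho_{K_n}\to m_\mu$, with $\mu$ of mass at most one. Weak lower semicontinuity gives $g^2dp\le m_\mu$. Hence $\int\lambda g^2\le1/2$ for every admissible $\lambda$, and

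$$\Big(\int_Q\sigma g\Big)^2\le\frac12\int_Q\frac{\sigma^2}\lambda ,$$

as required.

It remains to prove that $M(\sigma)\le2\ell^2$. Let $\mathcal C$ be the closure in $L^2(Q)$ of the set of all $g$ such that $0\le g\le\sqrt\rho$ for some $\rho\in\mathcal P$. This set is bounded and convex, so $\int\sigma g$ attains its maximum $\ell$ at some $g\in\mathcal C$. For $\rho\in\mathcal P$ and $0<\theta\le1$, the function

$$g_\theta:=((1-\theta)g^2+\theta\rho)^{1/2}$$

belongs to $\mathcal C$, hence $\int\sigma(g_\theta-g)/\theta\le0$. As $\theta$ decreases from one to zero, $(g_\theta-g)/\theta$ increases from $\sqrt\rho-g$ to $(\rho/g-g)/2$. By monotone convergence, $\int\sigma\rho/g\le\ell$. Fix $\ell'>\ell$ and let $\lambda$ be a Borel version of $\sigma/(2\ell'g)$. Then

$$\int_Q2\lambda\rho\le1\ \text{ for all }\rho\in\mathcal P,\qquad\int_Q\frac{\sigma^2}\lambda=2\ell\ell'.\tag{7}$$

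Set $\lambda_*(x,t):=\lambda(x,t)$ if $x$ is a Lebesgue point of $\min(\lambda(\cdot,t),k)$ for every positive integer $k$, and $\lambda_*:=0$ otherwise. This function is Borel and equals $\lambda$ a.e. We show that it is admissible.

Given a ray $\gamma$, choose $t_0\in I$ with $\gamma(t_0)\in\Omega$. Let $\rho_\varepsilon$ come from a beam whose densities $\alpha^2$ and $\beta$ are bounded by $c\varepsilon^{-d}$ and supported within distance $\varepsilon$ of $\gamma(t_0)$ and $\gamma'(t_0)$, respectively. If $\gamma(t)\in\Omega$, the flow from $t_0$ to $t$ is a diffeomorphism near $(\gamma(t_0),\gamma'(t_0))$. Hence, for small $\varepsilon$, the probability density $2\rho_\varepsilon(\cdot,t)$ is bounded by $c_t\varepsilon^{-d}$ and supported within distance $c_t\varepsilon$ of $\gamma(t)$. Consequently

$$\liminf_{\varepsilon\to0}\int_\Omega2\lambda(x,t)\rho_\varepsilon(x,t)\,dx\ge\lambda_*(\gamma(t),t).$$

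Fatou's lemma and (7) give $\int_0^T\lambda_*(\gamma(t),t)\,dt\le1$. Thus $M(\sigma)\le2\ell\ell'$, and we let $\ell'\to\ell$. The last statement follows from Theorem 2.1. ■

Averaging the admissibility condition over the Liouville measure gives $\int_Q\lambda\le|\Omega|$. On the other hand, we may take $\lambda$ proportional to $\|\sigma(t)\|_H$. Hence

$$\frac1{|\Omega|}\Big(\int_Q\sigma\Big)^2\le M(\sigma)\le\Big(\int_0^T\|\sigma(t)\|_H\,dt\Big)^2,\tag{8}$$

and in particular $M(1)=T^2|\Omega|$. For example, let $f=u$, $U=[-1,1]$ and

$$r_0:=\tfrac12(\delta_{-1}+\delta_1).$$

This control exerts no force in the relaxed equation, yet it hides an energy between $T^2|\Omega|/(2\pi)$ and $T^2|\Omega|/4$.

## 4. The string

Let $\Omega=(0,1)$ and $\mathbb T:=\mathbb R/2\mathbb Z$. For $b\in L^2(\mathbb T)$, set

$$|b|_*^2:=\frac12\int_{\mathbb T}b^2,\qquad b^\sharp(x,t):=b(t+x)-b(t-x).$$

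Extend $h\in L^2(Q)$ to an odd, 2-periodic function of $x$, and set $a_h(s):=\int_0^Th(s-t,t)\,dt$. This is the value of $y_t+y_x$ at $(s-T,T)$, where $y$ is the similarly extended solution with force $h$ and zero data. Hence

$$\|Lh\|=|a_h|_*,\qquad\int_Qh\,b^\sharp=\int_{\mathbb T}a_hb\le2\|Lh\|\,|b|_* .\tag{9}$$

Let $\tau$ be the 2-periodic function equal to $2|s|-1$ on $[-1,1]$. Its values are uniformly distributed on $[-1,1]$.

**THEOREM 4.1** *Suppose that, for a.e. $p$, the fluctuation $\tilde f(p,\cdot)$ has the law $\frac12(\delta_{-\sigma(p)}+\delta_{\sigma(p)})$ under $r(p)$, where $\sigma\ge0$. Then*

$$\tfrac23N(\sigma)^2\le D(r)^2\le N(\sigma)^2 .$$

*Each bound is attained for some $T$ and some $\sigma\ne0$.*

**Proof.** The upper bound is Theorem 2.1. The rays are $t\mapsto\operatorname{dist}(s-t,2\mathbb Z)$, $s\in\mathbb T$. Thus each $\rho\in\mathcal P$ has the form $2\rho=e(t+x)+e(t-x)$, with $e$ a bounded probability density on $\mathbb T$. Set

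$$b_n(s):=\sqrt{3e(s)}\,\tau(ns),\qquad\chi_n:=\operatorname{sgn}b_n^\sharp ,$$

so that $|b_n|_*^2\to1/2$.

By periodicity in the variables $t\pm x$, the Young measure of $(\tau(n(t+x)),\tau(n(t-x)))$ is the law of two independent uniform variables $\zeta,\zeta'$ on $[-1,1]$. By symmetry, $\chi_n\to0$ weakly. The relaxed controls $r_n:=(1+\chi_n\operatorname{sgn}\tilde f)\,r$ therefore tend to $r$, and $\tilde f(\cdot,r_n)=\chi_n\sigma$.

For $0\le k\le1$ we have $\mathbb E|\zeta-k\zeta'|=(3+k^2)/6$, whence

$$(\mathbb E|\zeta-k\zeta'|)^2-\tfrac23\,\mathbb E(\zeta-k\zeta')^2=\frac{(1-k^2)^2}{36}\ge0 .$$

By (3) and (9),

$$\sqrt2\,D(r)\ge\lim_n\int_Q\sigma|b_n^\sharp|\ge\sqrt{2/3}\int_Q\sigma\sqrt{2\rho},$$

and (6) gives the lower bound.

The lower bound is attained for $\sigma=1$ and $T=2$, by Theorem 4.2(i) below. For the upper bound, take $T=1/2$, $\sigma=1_{(1/2,1)}(x+t)$, $f=\sigma u$ and $r=r_0$. Apply (9) to the controls $\operatorname{sgn}\sin n(x+t)$, with $b=1_{(1/2,1)}(s)\operatorname{sgn}\sin ns$. This gives $D(r_0)\ge1/4$, while (6) and (8) give $N(\sigma)\le1/4$. ■

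We now consider the problem of maximizing the final energy $J(r):=\frac12\|Y_r(T)\|^2$ for

$$y_{tt}-y_{xx}=\omega(x)w,\qquad y^0=y^1=0,\qquad U=[-1,1],$$

where $\omega$ is continuous on $[0,1]$ and positive on $(0,1)$. Note that $J$ is the integral functional with integrand $\omega uy_t$. Set $\omega_k:=\int_0^1\omega(x)\cos2\pi kx\,dx$. If $\omega$ is strictly convex, all $\omega_k$ are positive, as one sees by grouping the four points of each period at which $|\cos 2\pi kx|$ has a given value.

**THEOREM 4.2** *Let $T$ be an even integer.*

*(i) If $\omega_k\ge0$ for all $k$, then*

$$\sup_RJ=\tfrac12D(r_0)^2=\tfrac16T^2\omega_0^2,$$

*and the checkerboard controls $w_n:=\operatorname{sgn}(\sin n\pi x\,\sin n\pi t)$ form a maximizing sequence.*

*(ii) If $\omega_k>0$ for all $k$, then every maximizing sequence converges to $r_0$, whose state is zero. In particular, no relaxed control is optimal.*

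**Proof.** For bounded $b$, let $b^*$ be its nondecreasing quantile function on $(0,1)$, and write $1_{\{b(s)\le v\}}=\sum_kc_k(v)e^{i\pi ks}$. We have

$$|b(s)-b(s')|=\int_{\mathbb R}\big(1_{\{b(s)\le v\}}-1_{\{b(s')\le v\}}\big)^2dv .$$

With $s=t+x$ and $s'=t-x$, the mean of the integrand over $t\in I$ is $2c_0-2\sum_k|c_k|^2\cos2\pi kx$. Also $\int c_0(1-c_0)\,dv=\int_0^1(2\theta-1)b^*\,d\theta$, since both sides equal half the mean of $|b(s)-b(s')|$ over $\mathbb T^2$. Therefore

$$\int_Q\omega|b^\sharp|=2T\omega_0\int_0^1(2\theta-1)b^*\,d\theta-2T\sum_{k\ne0}\omega_k\int_{\mathbb R}|c_k|^2dv .\tag{10}$$

Let $r\in R$ have mean value $\bar u(p)$, and set $a:=a_{\omega\bar u}$. By (9), (10) and the Cauchy–Schwarz inequality,

$$2|a|_*^2=\int_Q\omega\bar u\,a^\sharp\le\int_Q\omega|a^\sharp|\le2T\omega_0\int_0^1(2\theta-1)a^*\,d\theta\le\frac{2T\omega_0}{\sqrt3}|a|_* .\tag{11}$$

Hence $J(r)=|a|_*^2/2\le T^2\omega_0^2/6$.

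Now take $b(s):=\tau(ns)$. Then $b^*=2\theta-1$ and $|b|_*=1/\sqrt3$, and $c_k=0$ unless $n$ divides $k$. Since $\omega_k\to0$, Parseval's identity shows that the right-hand side of (10) tends to $2T\omega_0/3$. As $\tau(s)$ is a strictly decreasing function of $\cos\pi s$, we have $\operatorname{sgn}b^\sharp=w_n$. By (9),

$$\liminf_n\|L(\omega w_n)\|\ge T\omega_0/\sqrt3 .$$

Since $w_n\to r_0$ and $Y_{r_0}=0$, this proves (i).

For (ii), let $\{r_n\}$ be maximizing, with corresponding functions $\bar u_n$, $a_n$ and coefficients $c_{k,n}$. The $a_n$ are uniformly bounded. The three inequalities in (11) become equalities in the limit, so that

$$\int_Q\omega\,|a_n^\sharp|\,|\bar u_n-\operatorname{sgn}a_n^\sharp|\to0,\qquad\int|c_{k,n}|^2dv\to0\quad(k\ne0),\tag{12}$$

and $a_n^*\to T\omega_0(2\theta-1)$ in $L^2(0,1)$.

For $\varphi\in C^1(\mathbb R)$ and $k\ne0$, the $k$-th Fourier coefficient of $\varphi(a_n)$ is $-\int\varphi'c_{k,n}\,dv$, which tends to zero. Hence $\varphi(a_n)\to\int\varphi\,d\nu$ weakly, where $\nu$ is the uniform law on $[-T\omega_0,T\omega_0]$. Products of functions of separate variables pass to weak limits, so $(a_n(t+x),a_n(t-x))$ has the Young measure $\nu\otimes\nu$.

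This measure is symmetric and gives no mass to the diagonal. Consequently $\operatorname{sgn}a_n^\sharp\to0$ weakly, and $\limsup_n|\{|a_n^\sharp|\le\varepsilon\}|\to0$ as $\varepsilon\to0$. By (12), $\bar u_n-\operatorname{sgn}a_n^\sharp\to0$ in measure. Thus $\bar u_n\to0$ weakly and $|\bar u_n|\to1$ in measure. Every accumulation point of $\{r_n\}$ therefore has mean zero and second moment one a.e., and so equals $r_0$.

Finally, an optimal control would form a constant maximizing sequence. It would then equal $r_0$, whereas $J(r_0)=0$. ■

For example, if $\omega=x^2$ and $T=2$, the supremum of the energy is $2/27$. It is not attained, although the equation is linear and $U$ is convex.

## 5. Final comments

The functionals in Chryssoverghi et al. (1998) contain no derivatives of the state, and their results are not affected by the defect. Theorem 2.2 shows that this restriction matters for every operator and domain that they admit: the functional $r\mapsto\int_Q(|\partial_ty_r|^2+|\nabla y_r|^2)$ is discontinuous at each control with $\sigma_r\ne0$. By Lemma 2.1, piecewise constant classical controls already produce the whole defect. For the uniformly actuated string over whole periods, the checkerboard approximation of $r_0$ produces the largest possible one. These statements concern the exact states; we have not studied how much of the defect survives a discretization of the state equation.

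In general we have bounded $D(r)$ rather than computed it. For $d\ge2$, we do not know the exact value of $D(r_0)$, nor whether the factor $2/\pi$ can be improved. The proof of Theorem 3.1 uses the smoothness of the billiard flow, and does not cover domains with corners or with interior rays tangent to the boundary.
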